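# EXISTENCE OF OPTIMAL CONTROLS UNDER HARMONIC RESTRAINTS

Claude

*Autonomous unpublished manuscript*

Let a control $u$ and a response $x$ be related, on the unit interval or on the circle, by

$$x'=a(t,x)+M(t,x)u, \tag{1}$$

where $a,M$ are continuous and $x$ is confined to a compact set. Let the integrands of the cost $\int f_0(t,x,u)\,dt$ and of the restraints be continuous, and convex and linearly bounded below in $u$. Take $u$ complex valued with $\int|u|\,dt\le1$. Forbid its harmonics of frequency $k\le0$, together with at most $N_j$ harmonics in each octave $2^j\le k<2^{j+1}$.

We determine when these harmonics can be chosen so that every feasible problem has an optimal pair. For periodic problems with $M$ Lipschitz in $x$, this is possible if and only if $N_j/j\to\infty$. For problems with endpoint conditions, and for periodic problems with $M$ only Hölder continuous, it is possible if and only if, in addition, $\sum 1/(1+N_j)<\infty$. The usual compactness hypothesis would require the forbidden frequencies to have density one.

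---

Stoddart [19] proved an existence theorem for such problems with endpoint conditions, assuming that $\int|u|$ is equi absolutely continuous on the admissible class. He allowed arbitrarily many integral restraints and used them as a source of this hypothesis, through an integrand of superlinear growth. Cesari, La Palm and Nishiura [7], extending Tonelli's work, let superlinear growth fail on a slender set. Clarke [8] treated slow growth under structural conditions on the cost. When only $\int|u|$ is bounded, one generally admits impulses, as in Bressan and Rampazzo [5] and Aronna and Rampazzo [3]. Restraints on finitely many harmonics of a control are studied in [4] and [16].

We ask how far Stoddart's hypothesis can be weakened when compactness comes from infinitely many *linear* restraints, with no growth condition on the cost. Sections 3 to 5 give an existence theorem for controls of any dimension. One half of it assumes that the primitives of the controls are equicontinuous, and is essentially classical (compare [21], [5]). The other half concerns periodic problems with $M$ Lipschitz in $x$. It allows responses that are not equicontinuous, and does not require the columns of $M$ to commute as vector fields.

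In § 6 we show that the conditions of this theorem are necessary as well as sufficient for complex controls with any given set of forbidden harmonics. Sections 7 to 9 give the lower bounds and matching examples stated above. To our knowledge, these results and the periodic half of the existence theorem are new. Borrowed methods are identified where they are used.

## 2. Definitions

Let $\mathbb T=\mathbb R/\mathbb Z$. The time set $I$ is $[0,1]$ for an *endpoint problem* and $\mathbb T$ for a *periodic problem*. In the second case, the response and all the data have period one. The data are as follows.

(2) $B\subset I\times\mathbb R^d$ is compact, $U\subset\mathbb R^m$ is closed and convex, and $D=B\times U$. The coefficients $a,M$ are continuous on $I\times\mathbb R^d$. The problem is called *Lipschitz* if $M(t,\cdot)$ is locally Lipschitz for each $t$.

(3) The real functions $f_0$, $g_k$ and $h_j$ are continuous on $D$ and convex in $u$. Each has a minorant $p(t,x)+q(t,x)\cdot u$ with $p,q$ continuous. We call such functions *admissible*. There are at most countably many $h_j$.

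The class $\Gamma$ consists of the solutions $(u,x)$ of (1) on $I$, with $u$ integrable and $x$ absolutely continuous, such that

$$(t,x(t),u(t))\in D,\qquad h_j(t,x(t),u(t))\le0\quad\text{almost everywhere}, \tag{4}$$

$$\int_I g_k(t,x,u)\,dt\le c_k, \tag{5}$$

for all $j,k$, where the $c_k$ are given numbers. In an endpoint problem we also require $x(0)\in G_0$ and $x(1)\in G_1$, for given closed sets $G_0,G_1$. A problem is *solvable* if $\Gamma$ is empty or $\int_I f_0\,dt$ has a minimum on $\Gamma$.

In [19] the set $B$ need only be closed, but under the other hypotheses there a bound on $\int|u|$ confines the responses to a compact set. We do not consider variable end times.

Extend all controls periodically. For a family $\mathcal U$ of controls, we use three conditions.

**(A)** $L=\sup_{\mathcal U}\|u\|_1$ is finite, and every weak* limit on $\mathbb T$ of measures $u_n\,dt$, $u_n\in\mathcal U$, is absolutely continuous.

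**(E)** As $h\downarrow0$,
$$\eta(h)=\sup_{u\in\mathcal U}\ \sup_t\Big|\int_t^{t+h}u\,ds\Big|\to0.$$

**(W)** As $h\downarrow0$,
$$W(h)=\sup_{u\in\mathcal U}\ \frac1h\int_0^1\Big|\int_t^{t+h}u\,ds\Big|^2dt\to0.$$

Equi absolute continuity of $\int|u|$ implies (A) and (E). Since $W(h)\le L\eta(h)$, these imply (W), which is a uniform version of Wiener's criterion for a measure to have no atoms.

We say that $(u_n,x_n)$ *converges* to $(u,x)$ if $\|u_n\|_1$ is bounded, $x_n\to x$ boundedly almost everywhere, and

$$q(t,x_n)\cdot u_n\,dt\to q(t,x)\cdot u\,dt\quad\text{weak* on }I \tag{6}$$

for every continuous $q$. The letter $C$ denotes a constant that may change from line to line.

## 3. Two compactness theorems

In this section, $(u_n,x_n)$ are solutions of (1) on $I$, the $x_n$ are uniformly bounded, and $\{u_n\}$ satisfies (A). After multiplication by a cutoff, we may take $a$, $M$ and each test function $q$ to have compact support. By (A) and Helly's theorem, we may pass to a subsequence for which

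$$|u_n|\,dt\to\nu\ \text{ on }I,\qquad u_n\,dt\to u\,dt\ \text{ on }\mathbb T,\qquad x_n\to y\ \text{ pointwise},$$

the first two limits being weak*. Write $\lambda_n=q(t,x_n)\cdot u_n\,dt$.

Given $t_0$, put $I_r=\{t\in I:|t-t_0|\le r\}$. Call $r$ *regular* if $\nu$ has no mass at $t_0\pm r$; this excludes only countably many $r$. If measures dominated by $C|u_n|\,dt$ converge weak* on $I$, then for regular $r$ their values on $I_r$ converge to that of the limit.

**LEMMA 1.** *Suppose that $u_n\,dt\to u\,dt$ weak\* on $I$ and that, for every $q$, no weak\* limit point of $(\lambda_n)$ has an atom. Then $(u_n,x_n)$ converges to a solution $(u,x)$ of (1), and $x=y$ almost everywhere.*

*Proof.* Let $\lambda_n\to\lambda$ along a subsequence, and put $\sigma=\lambda-q(t,y)\cdot u\,dt$. Then $|\sigma|\le C\nu$. Suppose that $\nu(\{t_0\})=0$, and put $q_0=q(t_0,y(t_0))$. For regular $r$,

$$\sigma(I_r)=\lim_n\int_{I_r}[q(t,x_n)-q_0]\cdot u_n\,dt-\int_{I_r}[q(t,y)-q_0]\cdot u\,dt.$$

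By (1), the oscillation of $x_n$ on $I_r$ is at most $C(r+\int_{I_r}|u_n|)$. This tends to $C(r+\nu(I_r))$, which also bounds the oscillation of $y$ and tends to zero with $r$. Hence $|\sigma(I_r)|\le o(1)\nu(I_r)$ as $r\to0$ through regular values.

By differentiation of measures, $d\sigma/d\nu=0$ at $\nu$-almost every point that is not an atom of $\nu$. Since $\sigma$ has no atoms, $\sigma=0$. This proves (6) with $y$ in place of $x$.

Now take for $q$ the rows of $M$. The distributional derivative of $y$ is then seen to be $a(t,y)+M(t,y)u$. Thus $y$ has an absolutely continuous representative $x$ satisfying (1). ∎

**THEOREM 1.** *If $\{u_n\}$ also satisfies (E), then a subsequence of $(u_n,x_n)$ converges to a solution $(u,x)$ of (1), with $x_n\to x$ uniformly.*

*Proof.* The primitives $\int_0^tu_n$ are equicontinuous on $[0,1]$. Each uniform limit point vanishes at $0$ and has distributional derivative $u$. So the primitives converge uniformly to $\int_0^tu$, and $u_n\,dt\to u\,dt$ weak* on $I$.

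Let $\omega$ be a modulus of continuity for $q$, and let $Q$ be an interval of length at most $h$. Cut $Q$ into at most $1+(1+L)/\varepsilon$ intervals, on each of which $\int(1+|u_n|)\le\varepsilon$. Replacing $q(t,x_n)$ on each piece by one of its values gives

$$|\lambda_n(Q)|\le L\,\omega(C\varepsilon)+\Big(1+\frac{1+L}{\varepsilon}\Big)\|q\|_\infty\sup_{s\le h}\eta(s).$$

Therefore $\lambda_n(Q)\to0$ as $|Q|\to0$, uniformly in $n$ and $Q$. No limit point of $(\lambda_n)$ has an atom, and Lemma 1 applies. The same estimate for the rows of $M$ shows that the $x_n$ are equicontinuous, so they converge uniformly. ∎

Without (E), the primitives can describe loops of fixed size in vanishing time. We shall show that under (W) these loops have no effect. The next lemma is related to the theory of tree-like paths [13], and its proof uses the deformation onto a lattice due to Federer and Fleming [9].

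**LEMMA 2.** *Let $\ell:[0,1]\to\mathbb R^m$ be a closed Lipschitz curve that is contractible in every open set containing its image. Let $M(\xi)$ be bounded and Lipschitz, and let $q(\xi)$ be continuous. Then every solution of $\xi'=M(\xi)\ell'$ satisfies*
$$\int_0^1q(\xi)\cdot\ell'\,dt=0.$$

*Proof.* Adding a zero coordinate if necessary, assume $m\ge2$. Fix $\delta>0$ and $z\in[0,\delta]^m$. For $w\in\mathbb R^m$, write $w_i=p_i+r_i$ with $p_i\in z_i+\delta\mathbb Z$ and $|r_i|\le\delta/2$. Let $s(w)$ be the second smallest of $|r_1|,\dots,|r_m|$. On the open set $\Omega=\{s>0\}$ define

$$\rho_i(w)=p_i+\frac\delta2\,\frac{r_i}{\max(|r_i|,s(w))}.$$

When $p_i$ is ambiguous, both choices give $\rho_i(w)=w_i$. The map $\rho$ moves points by at most $C\delta$, and has local Lipschitz constant at most $C\delta/s(w)$. All coordinates of $\rho(w)$, with at most one exception, lie in $z_i+\delta/2+\delta\mathbb Z$. Thus $\rho$ maps $\Omega$ into the graph $G$ formed by the edges of a cubic lattice.

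Choose $z$ uniformly at random. The projection of $\ell$ on each coordinate plane has zero area, so almost surely $\ell$ lies in $\Omega$. For fixed $w$, the probability that $s(w)\le\tau\delta$ is at most $C\tau^2$, so the mean of $\delta/s(w)$ is at most $C$. By Fubini's theorem, we can fix $z$ so that $\ell$ lies in $\Omega$ and the length of $\ell_\delta=\rho\circ\ell$ is at most $C$ times that of $\ell$.

The curve $\ell$ is contractible in $\Omega$. Hence $\ell_\delta$ is contractible in $G$, and lifts to a closed curve in the universal cover of $G$, which is a tree. Start with the values $(\xi(0),0)$ at the initial point of the lift, and solve
$$dX=M(X)\,dw,\qquad dZ=q(X)\cdot dw$$
along successive edges. This defines locally Lipschitz functions $X,Z$ on the tree.

Their compositions with the lift satisfy these equations with $w=\ell_\delta$. Indeed, the chain rule applies inside the edges, and all the derivatives vanish almost everywhere on the set of times spent at vertices. Since the lift is closed, we obtain $\xi_\delta$ with

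$$\xi_\delta(0)=\xi(0),\qquad \xi_\delta'=M(\xi_\delta)\ell_\delta',\qquad\int_0^1q(\xi_\delta)\cdot\ell_\delta'\,dt=0.$$

Let $\delta\to0$ along a sequence. The $\ell_\delta$ have bounded lengths and converge uniformly to $\ell$. Their derivatives therefore satisfy (A) and (E), with weak* limit $\ell'$. By Theorem 1, a subsequence of $(\ell_\delta',\xi_\delta)$ converges to a solution with control $\ell'$ and initial value $\xi(0)$. This solution is $\xi$, by uniqueness, and (6) gives the result. ∎

In the next proof we use averages to construct a homotopy, as Brezis and Nirenberg [6] do for maps of vanishing mean oscillation.

**THEOREM 2.** *Suppose that $I=\mathbb T$, that each $M(t,\cdot)$ is locally Lipschitz, and that $\{u_n\}$ satisfies (W) as well as (A). Then a subsequence of $(u_n,x_n)$ converges to a periodic solution of (1).*

*Proof.* Let $\lambda_n\to\lambda$ along a subsequence, and fix $t_0$. By Lemma 1, it suffices to prove that $\lambda(\{t_0\})=0$.

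Let $n\to\infty$, and then let $r\to0$ with $r$ and $2r$ regular. In this iterated limit,

$$\lambda_n(I_{2r})\to\lambda(\{t_0\}),\qquad\int_{I_{2r}}u_n\to0,\qquad\int_{I_{2r}\setminus I_r}|u_n|\to0.$$

A diagonal choice gives a subsequence and intervals $Q_n=[\alpha_n,\beta_n]$ shrinking to $t_0$, with two properties. First, $\lambda_n(Q_n)\to\lambda(\{t_0\})$. Second, $v_n(t)=\int_{\alpha_n}^tu_n$ tends to zero uniformly on the first and last quarters of $Q_n$.

Parametrize $Q_n$ by $\tau_n:[0,1]\to Q_n$, proportionally to $\int(1+|u_n|)\,dt$. The functions $v_n\circ\tau_n$ and $x_n\circ\tau_n$ have bounded Lipschitz constants. Along a subsequence they converge uniformly to functions $\ell$ and $\xi$, and their derivatives converge weak* in $L^\infty$. The contribution of $a$ to the change of $x_n$ on $Q_n$ tends to zero. A change of variable therefore gives

$$\ell(0)=\ell(1)=0,\qquad\xi'=M(t_0,\xi)\ell',\qquad\lambda(\{t_0\})=\int_0^1q(t_0,\xi)\cdot\ell'\,dt.$$

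It remains to check that $\ell$ has the contractibility required in Lemma 2.

For $\alpha_n\le\alpha<\beta\le\beta_n$, let $H_n(\alpha,\beta)$ be the mean of $v_n$ on $[\alpha,\beta]$. Put $H_n(\alpha,\alpha)=v_n(\alpha)$. Then $H_n$ is continuous on a closed triangle. With $h=\beta-\alpha$,

$$\begin{aligned}
\frac1h\int_\alpha^\beta|v_n-H_n(\alpha,\beta)|^2dt
&=\frac1{2h^2}\int_\alpha^\beta\!\!\int_\alpha^\beta|v_n(t)-v_n(s)|^2ds\,dt\\
&\le\frac1{h^2}\int_0^hsW(s)\,ds\le\varepsilon_n^2,
\end{aligned}\tag{7}$$

where $\varepsilon_n^2=\sup_{s\le|Q_n|}W(s)\to0$. In particular, every value of $H_n$ is within $\varepsilon_n$ of $v_n(Q_n)$.

Suppose that $\alpha=\alpha_n$ or $\beta=\beta_n$. Then $[\alpha,\beta]$ either lies in an outer quarter of $Q_n$ or contains one. In the second case, (7) shows that $H_n(\alpha,\beta)$ is within $2\varepsilon_n$ of the mean of $v_n$ on that quarter. Hence $H_n\to0$ uniformly on these two sides of the triangle.

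Let $O$ be an open set containing the image of $\ell$. For large $n$, $H_n$ maps the triangle into $O$, so its boundary loop is contractible in $O$. With its diagonal side parametrized by $\tau_n$, this loop converges uniformly to $\ell$ followed by a constant path. For large $n$ the two loops are homotopic in $O$ along straight segments. Thus $\ell$ is contractible in $O$. ∎

## 4. Semicontinuity and closure

The following proof is by differentiation of measures, in the manner of [10].

**THEOREM 3.** *Let pairs $(u_n,x_n)\in\Gamma$ converge to a solution $(u,x)$ of (1). Then $(u,x)$ satisfies (4) and (5), and for every admissible $\phi$,*

$$\int_I\phi(t,x,u)\,dt\le\liminf\int_I\phi(t,x_n,u_n)\,dt. \tag{8}$$

*Proof.* Since $B$ is closed and $x$ is continuous, the graph of $x$ lies in $B$. The set $U$ is defined by countably many affine inequalities, each of which passes to the weak* limit. So $u(t)\in U$ almost everywhere.

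By (6), we may subtract the minorant in (3) and assume $\phi\ge0$. We may also assume that the right side of (8) is a finite limit, that $\phi(t,x_n,u_n)\,dt\to\kappa$, and that $|u_n|\,dt\to\nu$.

Let $t_0$ be a Lebesgue point of $u$ at which $u_0=u(t_0)\in U$ and the derivatives $\kappa',\nu'$ exist and are finite. Put $z_0=(t_0,x(t_0))$. Given $\varepsilon>0$, take an affine function $b\le\phi(z_0,\cdot)$ on $U$ with $b(u_0)>\phi(z_0,u_0)-\varepsilon$.

For $z\in B$ near $z_0$, the convex function $\phi(z,\cdot)-b$ is at most $\varepsilon$ at $u_0$, and at least $-\varepsilon$ on $\{v\in U:|v-u_0|\le1\}$. By convexity along rays from $u_0$, it is at least $-\varepsilon-2\varepsilon|v-u_0|$ on all of $U$. Take a continuous cutoff $0\le\theta\le1$, supported sufficiently near $z_0$, with $\theta(z_0)=1$. Then

$$\phi(z,v)\ge\theta(z)b(v)-\varepsilon-2\varepsilon|v-u_0|\quad\text{on }D.$$

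By (6),
$$\kappa\ge\theta(t,x)b(u)\,dt-\varepsilon(1+2|u_0|)\,dt-2\varepsilon\nu.$$
Differentiating at $t_0$ and then letting $\varepsilon\to0$, we get $\kappa'(t_0)\ge\phi(z_0,u_0)$. Integration gives (8).

Taking $\phi=g_k$ gives (5). Taking $\phi=\chi(t)h_j$, for all continuous $\chi\ge0$, gives the rest of (4). ∎

## 5. The existence theorem

**THEOREM 4.** *Let the controls occurring in $\Gamma$ satisfy (A). The problem is solvable in each of the following cases:*

(a) *the controls satisfy (E);*

(b) *the problem is periodic and Lipschitz, and the controls satisfy (W).*

*Proof.* Apply Theorem 1 or Theorem 2 to a minimizing sequence. The limit satisfies (1), and by Theorem 3 it satisfies (4) and (5). Endpoint conditions occur only in case (a), where the responses converge uniformly. So the limit belongs to $\Gamma$, and (8) with $\phi=f_0$ shows that it is optimal. ∎

## 6. Harmonic restraints

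From now on $m=2$, and we identify $\mathbb R^2$ with $\mathbb C$. Write $e_k(t)=e^{2\pi ikt}$ and $\hat u(k)=\int_0^1u\,\bar e_k\,dt$. For $S\subset\mathbb Z$, let $\mathcal U(S)$ be the family defined by

$$\int_0^1|u|\,dt\le1,\qquad\hat u(k)=0\quad(k\in S). \tag{9}$$

These are restraints of the form (5). An *$S$-problem* is any problem whose restraints include (9).

The family $\mathcal U(S)$ is absolutely convex. It is preserved by translation, and by convolution with functions of $L^1$ norm at most one. If $\hat u(0)=0$, let $Pu$ be the periodic primitive of $u$ with mean zero; then $|Pu|\le\|u\|_1$. Let $K_R$ be the Fejér kernel with $\hat K_R(k)=(1-|k|/R)_+$. It satisfies

$$0\le K_R\le R,\qquad\|K_R\|_1=1,\qquad K_R(t)\ge4R/\pi^2\ \text{ for }|t|\le1/(2R). \tag{10}$$

For $j\ge0$, put $O_j=\{k\in\mathbb Z:2^j\le k<2^{j+1}\}$ and
$$w_j=\sup_{u\in\mathcal U(S)}2^{-j}\sum_{|k|\in O_j}|\hat u(k)|^2\le2.$$
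By Parseval's formula, the expression under the supremum in (W) equals $h\sum_k|\hat u(k)|^2\big(\frac{\sin\pi kh}{\pi kh}\big)^2$. Consequently

$$w_j\le\pi^2W(2^{-j-2}),\qquad W(h)\le h+\sum_jw_j\min\big(2^jh,(2^jh)^{-1}\big).$$

Thus $\mathcal U(S)$ satisfies (W) exactly when $w_j\to0$.

**THEOREM 5.** *Let $S\subset\mathbb Z$ and $0<\alpha<1$.*

(a) *All endpoint $S$-problems are solvable if and only if $\mathcal U(S)$ satisfies (A) and (E).*

(b) *All Lipschitz periodic $S$-problems are solvable if and only if $\mathcal U(S)$ satisfies (A) and (W).*

(c) *All periodic $S$-problems with $M$ Hölder continuous of exponent $\alpha$ are solvable if and only if $\mathcal U(S)$ satisfies (A) and (E).*

*Proof.* Sufficiency follows from Theorem 4. For necessity we give four problems without optimal pairs. Each has the restraints (9), the equation $x'=u$, and the state restraint $|x|\le1$.

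*Suppose that (A) fails.* There is a measure $\mu$ on $\mathbb T$, not absolutely continuous, with $\|\mu\|\le1$ and $\hat\mu=0$ on $S$. Replace it by a translate of $\frac12(\mu-\hat\mu(0)\,dt)$ having no atom at $0$. Let $V$ be its right-continuous primitive with mean zero.

The controls $K_n*\mu$ lie in $\mathcal U(S)$, and their primitives $K_n*V$ converge to $V$ in $L^1$. Let $f_0(t,x)$ be the distance from $(t,x)$ to the graph of $V$. The infimum of the cost is zero, both in the periodic problem and with free endpoints. A response of cost zero would agree with $V$ at all continuity points of $V$, and this would make $\mu$ absolutely continuous.

*Suppose that (W) fails.* For some $\delta>0$, a fixed sign, and infinitely many $j$, there is $u\in\mathcal U(S)$ with $\sum_{\pm k\in O_j}|\hat u(k)|^2\ge\delta2^j$. We treat the positive sign; the other is symmetric.

Put $u_j=u*(e_{3\cdot2^{j-1}}K_{2^j})$ and $x_j=Pu_j$. The multiplier vanishes for $k\le2^{j-1}$ and is at least $1/2$ on $O_j$. Hence $\|x_j\|_2\to0$, while

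$$\int_0^1\operatorname{Im}(\bar x_ju_j)\,dt=\sum_{k>0}\frac{|\hat u_j(k)|^2}{2\pi k}\ge\frac\delta{16\pi}.$$

Consider the periodic problem with cost $\int|x|^2$ and the further restraint $\int\operatorname{Im}(\bar xu)\ge\delta/(16\pi)$. Its infimum is zero and is not attained.

*Suppose that (E) fails.* By translation, there are $\delta>0$, $h_n\to0$ and $u_n\in\mathcal U(S)$ with $|\int_0^{h_n}u_n|\ge\delta$. Take integers $R_n\to\infty$ with $R_nh_n\to0$, and put $\tilde u_n=\frac12(u_n-K_{R_n}*u_n)$.

The Fourier coefficients of $\tilde u_n$ are bounded by $\min(1,|k|/R_n)$, so $\|P\tilde u_n\|_2\to0$. By (10), $|\int_0^{h_n}\tilde u_n|\ge\delta/2-o(1)$, so $\|P\tilde u_n\|_\infty\ge\delta/4-o(1)$. Translating and multiplying by constants of modulus at most one, we obtain periodic functions $x_n$ with

$$x_n'\in\mathcal U(S),\qquad|x_n|\le1,\qquad x_n(0)=c:=\delta/5,\qquad\|x_n\|_2\to0.$$

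The endpoint problem with $x(0)=c$ and cost $\int|x|^2$ therefore has no optimal pair.

For (c), use the same $x_n$. Since they tend to zero in measure, there are $t_n\to1/2$ with $x_n(t_n)\to0$ and $x_n(-t_n)\to0$. Put $r=1/(1-\alpha)$ and

$$y_n(t)=\tfrac12\big(x_n(t)+x_n(t-t_n)\big),\qquad
z_n(t)=\begin{cases}(c/3-\operatorname{Re}y_n(t))_+^{\,r},&0\le t\le t_n,\\0,&t_n<t<1.\end{cases}$$

Both $y_n(0)$ and $y_n(t_n)$ tend to $c/2$, so for large $n$ the function $z_n$ vanishes near $0$ and near $t_n$. Hence $(y_n,z_n)$ is a periodic response to $y_n'\in\mathcal U(S)$ for the system

$$x'=u,\qquad z'=-r|z|^\alpha\operatorname{Re}u,\qquad|x|\le1,\quad|z|\le2^r.$$

Moreover, $\int z_n\sin2\pi t\,dt\to(c/3)^r/\pi$. Impose the restraint $\int z\sin2\pi t\,dt\ge(c/3)^r/(2\pi)$, and take the cost $\int|x|^2$. The infimum is zero. But $x\equiv0$ forces $u=0$, so that $z$ is constant and violates the restraint. ∎

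For $\mathcal U(S)$, condition (A) says that $\mathbb Z\setminus S$ is a Riesz set in the sense of Meyer [14]. No sparse $S$ has this property. Indeed, if $S\cup(-S)$ has arbitrarily long gaps, there is a singular Riesz product whose nonzero frequencies all lie in those gaps [22, Ch. V].

The classical source of (A) is the theorem of F. and M. Riesz: a measure whose negative Fourier coefficients vanish is absolutely continuous [12, Ch. II]. Accordingly, we now take

$$S=S_T=\{k:k\le0\}\cup T,\qquad T\subset\{1,2,\dots\}.$$

Then (A) always holds, and the remaining question is the size of $T$.

## 7. Lower bounds

The next lemma is known from estimates of widths [11]. We include the short proof by Alon's rank argument [1].

**LEMMA 3.** *For each $K>0$ there is $\varepsilon>0$ such that, for all large $R$, every subspace $V\subset\mathbb C^R$ of codimension at most $K\log R$ contains a vector $c$ with $\|c\|_1=1$ and $\|c\|_\infty\ge\varepsilon$.*

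*Proof.* Choose $\gamma>1$ with $1+\log(1+K\gamma)<\gamma$, and put $\varepsilon=e^{-\gamma}/2$. Suppose that $V$ contains no such vector. By the Hahn–Banach theorem, each coordinate functional on $V$ can be written as $c_p=\sum_l s_{pl}c_l$ with $|s_{pl}|\le\varepsilon$.

The matrix $(\delta_{pl}-s_{pl})$ annihilates $V$, so its rank $\rho$ is at most $K\log R$. Divide each row by its diagonal entry. The other entries then have modulus at most $e^{-\gamma}$.

Now raise every entry to the power $r=\lceil\gamma^{-1}\log R\rceil$. The resulting matrix is strictly diagonally dominant, so it has rank $R$. Its rows are spanned by the coordinatewise monomials of degree $r$ in $\rho$ vectors. Hence

$$R\le\binom{\rho+r}{r}\le\big(e(1+K\gamma)\big)^r.$$

By the choice of $\gamma$, this is false for large $R$. ∎

**THEOREM 6.** *Let $N_j$ be the number of elements of $T\cap O_j$.*

(a) *If $\mathcal U(S_T)$ satisfies (W), then $N_j/j\to\infty$.*

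(b) *If it satisfies (E), then also $\sum1/(1+N_j)<\infty$.*

(c) *If $\int|u|$ is equi absolutely continuous on it, then $N_j/2^j\to1$.*

*Proof.* For $j\ge2$, put $b_j=e_{3\cdot2^{j-1}}K_{2^{j-1}}$. Then $\|b_j\|_1=1$. The Fourier coefficients of $b_j$ lie in $[0,1]$, vanish outside $O_j$, and have sum $2^{j-1}$. They are at least $1/2$ on $2^{j-1}$ consecutive integers.

(a) Suppose that $N_j/j$ is bounded along a subsequence. Put $R=2^{j-1}$, and for $c\in\mathbb C^R$ put $\tilde c(k)=\sum_lc_le^{-2\pi ikl/R}$. For large $j$ in the subsequence, Lemma 3 gives $c$ with

$$\tilde c=0\ \text{ on }T\cap O_j,\qquad\|c\|_1=1,\qquad\|c\|_\infty\ge\varepsilon,$$

where $\varepsilon$ is independent of $j$. The control $u(t)=\sum_lc_lb_j(t-l/R)$ has $\hat u=\hat b_j\tilde c$, so it belongs to $\mathcal U(S_T)$. The sum of $|\tilde c(k)|^2$ over any $R$ consecutive integers is $R\|c\|_2^2\ge R\varepsilon^2$. Hence $w_j\ge\varepsilon^2/8$, and (W) fails.

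(b) Suppose that the series diverges. The indices with $N_j>2^{j-2}$ contribute a finite sum. So, for every $J\ge2$, there is a finite set $F$ of indices $j\ge J$, all with $N_j\le2^{j-2}$, such that $\sigma=\sum_F1/(1+N_j)\ge1$. Put

$$\theta_j=\frac1{\sigma(1+N_j)},\qquad b=\sum_{j\in F}\theta_jb_j,\qquad b_T=\sum_{k\in T}\hat b(k)e_k.$$

Then $\|b\|_1\le\sum\theta_j=1$ and $\|b_T\|_2^2\le\sum\theta_j^2N_j\le1$. Thus $u=\frac12(b-b_T)$ belongs to $\mathcal U(S_T)$. Its Fourier coefficients are nonnegative, and

$$2\pi|Pu(0)|=\sum_{k>0}\frac{\hat u(k)}k\ge\frac12\sum_{j\in F}\theta_j\frac{2^{j-1}-N_j}{2^{j+1}}\ge\frac1{16}.$$

On the other hand, $\|Pu\|_2^2\le\sum_{k\ge2^J}k^{-2}\to0$ as $J\to\infty$. These primitives cannot be equicontinuous, so (E) fails.

(c) We use the obstruction by arithmetic progressions familiar from Rudin [17]. If $N_j/2^j\not\to1$, the positive integers outside $T$ have positive upper density. By Szemerédi's theorem [20], for every $R$ they contain a progression $\{k+pl:|p|\le R\}$ with $l\ge1$. Then $e_k(t)K_R(lt)$ belongs to $\mathcal U(S_T)$. By (10), its modulus has integral at least $4/\pi^2$ over a set of measure $1/R$. ∎

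## 8. Examples attaining the bounds

We choose $T$ at random. The uniform estimate below is the standard one for random characters (compare [2]). The estimate of mean oscillation is close to those of Sledd [18] and of Nishry and Paquette [15] for random power series. For dyadic blocks of variance $1/N_j$, the sufficient condition in [15] is $\sum_l\sup_{j\ge l}1/N_j<\infty$. We have only the weaker conditions of Theorem 6, so we give a direct proof.

Write
$$\|F\|_*=\sup_Q\ \inf_{c\in\mathbb C}\Big(\frac1{|Q|}\int_Q|F-c|^2dt\Big)^{1/2},$$
where $Q$ ranges over the arcs of $\mathbb T$. We use Fefferman's duality theorem [12, Ch. VI] in the following form. If $u\in L^1$, $\hat u(k)=0$ for $k\le0$, and $F$ is a trigonometric polynomial, then

$$\|u*F\|_\infty\le C\|u\|_1\|F\|_*. \tag{11}$$

**THEOREM 7.** *Let $N_j$ be nonnegative integers with $N_j/j\to\infty$. There is a set $T$, with at most $N_j$ elements in each $O_j$, such that $\mathcal U(S_T)$ satisfies (W). If $\sum1/(1+N_j)<\infty$, then $T$ can be chosen so that (E) holds.*

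*Proof.* Take $j_0$ such that $N_j\ge1$ for $j\ge j_0$. Put

$$\psi_j=\sum_{k\in O_j}\frac{e_k}k,\qquad H_j=\sum_{k\in O_j}\frac1k\le1.$$

For $j\ge j_0$, choose $k_{j1},\dots,k_{jN_j}\in O_j$, each taking the value $k$ with probability $1/(kH_j)$, all choices being independent. Let $T$ be the set of chosen integers, and put

$$Z_j=\psi_j-\frac{H_j}{N_j}\sum_{p=1}^{N_j}e_{k_{jp}}.$$

Then

$$u*\psi_j=u*Z_j\qquad(u\in\mathcal U(S_T)). \tag{12}$$

For fixed $t$, the variable $Z_j(t)$ has mean zero. Hoeffding's inequality, applied to its real and imaginary parts, gives

$$\mathbb P\big(N_j|Z_j(t)|^2\ge s\big)\le4e^{-s/4}. \tag{13}$$

The degree of $Z_j$ is less than $2^{j+1}$. By Bernstein's inequality for derivatives, $\|Z_j\|_\infty$ is at most twice the maximum of $|Z_j|$ on $2^{j+5}$ equally spaced points. Apply (13) at these points with $s=4j$. By the Borel–Cantelli lemma, almost surely

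$$\|Z_j\|_\infty\le4\sqrt{j/N_j}\quad\text{for all large }j. \tag{14}$$

For $u\in\mathcal U(S_T)$, (12) gives
$$\sum_{k\in O_j}\frac{|\hat u(k)|^2}k=\int_0^1(u*Z_j)\,\bar u\,dt\le\|Z_j\|_\infty.$$
Thus $w_j\le2\|Z_j\|_\infty\to0$, which proves the first assertion.

Now suppose that the series converges. For $l\ge j_0$, put

$$D_l=\min_{j\ge l}N_j,\qquad\sigma_l=\sum_{j\ge l}\frac1{N_j},\qquad\zeta_l=13\sigma_l+\frac{8l}{D_l}.$$

Since $l/D_l\le\sup_{j\ge l}j/N_j$, we have $\zeta_l\to0$. Fix an integer $n\ge0$ and a point $s\in\mathbb T$, and let

$$Y_j=N_j\int_0^1|Z_j(t)|^2K_{2^n}(t-s)\,dt.$$

Integration of (13) gives $\mathbb E\exp(N_j|Z_j(t)|^2/8)\le5$. By Jensen's inequality, $\mathbb E\exp(\theta Y_j/8)\le5^\theta$ for $0\le\theta\le1$. The $Y_j$ are independent, so

$$\mathbb E\exp\Big(\frac{D_l}8\sum_{j\ge l}\frac{Y_j}{N_j}\Big)\le5^{D_l\sigma_l}.$$

Since $8\log5<13$, the probability that $\sum_{j\ge l}Y_j/N_j>\zeta_l$ is at most $e^{-l}$. There are fewer than $2^{l+1}$ pairs $(n,s)$ with $0\le n\le l$ and $s\in2^{-n}\mathbb Z/\mathbb Z$. Hence almost surely, for all large $l$ and all these pairs,

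$$\sum_{j\ge l}\int_0^1|Z_j(t)|^2K_{2^n}(t-s)\,dt\le\zeta_l. \tag{15}$$

Fix an outcome for which (14) and (15) hold. Let $F=\sum_{J\le j\le J'}Z_j$ with $J$ large, and let $Q$ be an arc with $2^{-n-1}<|Q|\le2^{-n}$. Write $F=F_1+F_2$, where $F_1$ contains the terms with $j<n$.

By Bernstein's inequality, the oscillation of $F_1$ on $Q$ is at most

$$\sum_{J\le j<n}2\pi\,2^{j+1-n}\|Z_j\|_\infty\le4\pi\sup_{j\ge J}\|Z_j\|_\infty.$$

The terms of $F_2$ have indices at least $l=\max(n,J)$. Two such terms whose indices differ by at least two are orthogonal for the weight $K_{2^n}(t-s)$, because their frequencies differ by more than $2^n$. Separating even and odd indices, we obtain from (15)

$$\int_0^1|F_2|^2K_{2^n}(t-s)\,dt\le2\zeta_l\qquad(s\in2^{-n}\mathbb Z).$$

The arc $Q$ is covered by two of the arcs $|t-s|\le2^{-n-1}$. By (10), the mean of $|F_2|^2$ on $Q$ is at most $2\pi^2\zeta_l$. Therefore

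$$\|F\|_*\le4\pi\sup_{j\ge J}\|Z_j\|_\infty+\pi\sup_{l\ge J}\sqrt{2\zeta_l}.$$

The right side is independent of $J'$ and tends to zero as $J\to\infty$.

By (11) and (12), the series $2\pi i\,Pu=\sum_ju*\psi_j$ now converges uniformly in $t$ and in $u\in\mathcal U(S_T)$. Its partial sum over $j<J$ has derivative bounded by $2\pi\,2^J$, independently of $u$. The primitives $Pu$ are therefore equicontinuous, and this is (E). ∎

## 9. The number of restraints

**THEOREM 8.** *Let $N_0,N_1,\dots$ be nonnegative integers, and consider sets $T$ of positive integers having at most $N_j$ elements in each octave $O_j$.*

(a) *Some such $T$ makes all Lipschitz periodic $S_T$-problems solvable if and only if*
$$N_j/j\to\infty.$$

(b) *Some such $T$ makes all endpoint $S_T$-problems solvable if and only if*
$$N_j/j\to\infty\qquad\text{and}\qquad\sum_j\frac1{1+N_j}<\infty.$$

*The criterion in (b) also applies to all periodic $S_T$-problems, and to those with $M$ Hölder continuous of any fixed exponent $\alpha\in(0,1)$.*

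*Proof.* Condition (A) holds by the theorem of F. and M. Riesz. Necessity follows from Theorems 5 and 6, since both numerical conditions persist when the $N_j$ are increased. Sufficiency follows from Theorems 4 and 7. ∎

For example, let $T(X)$ count the elements of $T$ up to $X$. Solvability of all Lipschitz periodic problems requires $T(X)/(\log X)^2\to\infty$, and this ratio can grow as slowly as we please.

For endpoint problems, $T(X)=O\big((\log X)^2(\log\log X)^{1+\varepsilon}\big)$ is attainable for every $\varepsilon>0$, by taking $N_j\sim j(\log j)^{1+\varepsilon}$. It is not attainable for $\varepsilon=0$. In that case the Cauchy–Schwarz inequality gives $\sum_{J\le j<2J}1/(1+|T\cap O_j|)\ge c/\log J$, and the series in (b) diverges. Both thresholds are far below $T(X)\sim X$, which by Theorem 6(c) is necessary if (9) is to supply Stoddart's hypothesis.

Finally, take $N_j\sim j\log j$ and a set $T$ given by Theorem 7. Every feasible Lipschitz periodic $S_T$-problem has an optimal pair. Yet, by Theorem 6(b), even the responses of $x'=u$ are not equicontinuous. For this one family of restraints, existence can fail once an initial value is prescribed or $M$ is allowed to be only Hölder continuous.
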